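# Convergence Rates of Markov Gradient Descent with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonconvex optimization when the gradients are sampled along a finite ergodic Markov chain. The algorithm receives one gradient per transition and sees neither the state nor the transition matrix. In this setting, Doan, Nguyen, Pham and Romberg bounded the expected squared gradient norm after $K$ samples by $O(\log K/\sqrt K)$. Under the same assumptions and with the same feedback, we obtain $O(1/K)$, the rate of exact gradient descent, by a method that needs no problem parameters. The constant depends on the smallest gap $\delta$ between distinct stationary probabilities of sets of states, and we determine this dependence up to logarithmic factors. We also prove a bound of order $K^{-2/3}$ that does not involve $\delta$. This order is minimax optimal when the number of states lies between a logarithm and a small power of $K$.

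## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $f$ from noisy observations $G(x;\xi)$ of its gradient. For smooth nonconvex $f$ and independent samples, $K$ observations give a point with $\mathbb E\|\nabla f\|^2=O(K^{-1/2})$ [10]. With exact gradients the optimal rate is $1/K$ [5].

In reinforcement learning and in optimization over networks, the samples often come from a Markov chain [19]. Doan et al. [6, Theorem 1] consider a finite ergodic chain with bounded, Lipschitz sample gradients, and prove the rate $O(\log K/\sqrt K)$ for accelerated SGD. Later work improved the dependence on the mixing time and weakened the assumptions [4, 7, 8], while the order $K^{-1/2}$ remained. These methods use one gradient per transition and nothing else.

The faster methods that we know of use more information. Recursive variance reduction [9, 13] reaches $K^{-2/3}$ by evaluating each sample at two points; see [16] for Markovian data. MC-SAG [8] and RMISO [18] reach the order $1/K$ by storing one gradient per state, so they need the identity of the state and the weights of the objective. The closest work to ours concerns convex finite sums with hidden indices [1, 3]. There the samples are independent and uniform on $n$ functions, and Arjevani et al. [3] recover exact gradients by rounding observed frequencies to multiples of $1/n$. An unknown stationary distribution provides no such grid.

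In this paper, we show that the finiteness of the chain, which [6] already assumes, is enough to go below $K^{-1/2}$ with no additional feedback.

**Main contributions.** Let the chain have at most $n$ states and mixing time at most $\tau$. Let $L$, $M$ and $\Delta$ bound the smoothness, the gradients and the initial gap.

- Theorem 1 gives the rate $(\tau ML\Delta/K)^{2/3}$ for every stationary distribution. The number of states enters only a term of order $1/K$.
- Theorem 2 gives the rate $O(1/K)$ for every fixed chain. Corollary 1 attains it without knowing any parameter.
- Theorem 3 gives lower bounds for all randomized methods. The order $K^{-2/3}$ is minimax optimal for $100\log K\le n\le K^{1/43}$. The constant in the $O(1/K)$ rate can be exponential in $n$, even on chains where it is linear in $n$ once the states are observed.

## 2 Anchored Markov gradient descent

We consider the problem
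$$\min_{x\in\mathbb R^d} f(x)=\sum_{\xi\in\Xi}\pi(\xi)F(x;\xi),\qquad G(x;\xi)=\nabla F(x;\xi).$$
At time $k$ the algorithm chooses a point $x$ and receives the vector $G(x;\xi_k)$. It does not observe $\xi_k$. The initial state is arbitrary.

**Assumption 1.** The sequence $\{\xi_k\}$ is an irreducible, aperiodic Markov chain on a finite set $\Xi$, with transition matrix $P$ and stationary distribution $\pi$.

Let $n\ge|\Xi|$ and $\tau\ge1$ be integers, with
$$\max_{\xi,\xi'}\|P^\tau(\xi,\cdot)-P^\tau(\xi',\cdot)\|_{TV}\le1/2.\tag{1}$$
The letters $C,c$ denote positive absolute constants that may change from line to line. A *batch of size $T$ at $x$* consists of the next $T$ queries, all made at $x$. We write $\mathrm{Avg}_T(x;\varphi)$ for the mean of $\varphi(G(x;\xi_k))$ over a fresh such batch.

The idea behind the method is as follows. The gradients at a point $z$ take at most $n$ values, and each value moves by at most $L\|x-z\|$ when $z$ is replaced by $x$. Nearby values cannot be matched to their states, but well separated clusters keep their stationary masses. Subtracting a fixed vector from each cluster therefore gives a control variate whose mean stays constant near $z$.

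**Anchor maps.** Fix $\rho>0$ and $\lambda\ge0$, and draw a batch at $z$. Join two observed vectors if their distance is at most $2\rho$, and call the connected components *clusters*. Let $w_U$ be the empirical frequency of cluster $U$ and $m_U$ its empirical mean. Choose the *anchors* $(\alpha_U)$ to minimize
$$\frac12\sum_Uw_U\|\alpha_U-m_U\|^2+\frac\lambda2\sum_{U,V}w_Uw_V\|\alpha_U-\alpha_V\|.\tag{2}$$
The *anchor map* is
$$a(g)=\begin{cases}\alpha_U&\text{if }\operatorname{dist}(g,U)\le\rho\text{ for a cluster }U,\\ g&\text{otherwise.}\end{cases}$$
It is well defined because distinct clusters are more than $2\rho$ apart.

Problem (2) is sum-of-norms clustering [11, 14]. We use it to keep the anchors stable when clusters merge or split, which removes $n$ from the leading term of the rate.

## 3 Convergence analysis: Uniform rate

> **Algorithm 1** (anchored Markov gradient descent)
>
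> **Initialize:** Set $t=0$ and $v=\mathrm{Avg}_{T_{\rm full}}(x_0;\mathrm{id})$.
>
> **Iterations:** Repeat the following *epoch*.
>
> 1. Set $a_{-1}=\mathrm{id}$ and $h_{-1}=v$.
> 2. For $j=0,\dots,J-1$, set $z_j=x_t$, build an anchor map $a_j$ from a batch of size $T$ at $z_j$, and compute
> $$h_j=h_{j-1}+\mathrm{Avg}_T(z_j;a_j-a_{j-1}).\tag{3}$$
> Before moving to the next $j$, perform $q$ steps (with $0/0=0$)
> $$v_t=h_j+\mathrm{Avg}_b(x_t;\mathrm{id}-a_j),\qquad x_{t+1}=x_t-\frac{\epsilon}{L}\frac{v_t}{\|v_t\|},\qquad t\leftarrow t+1.$$
> 3. Set $z_J=x_t$ and $a_J=\mathrm{id}$, and compute $h_J$ by (3).
> 4. Compute $\tilde v=\mathrm{Refresh}(z_J)$. Let $v$ be the projection of $\tilde v$ on the ball of radius $\epsilon$ around $h_J$.
>
> **Output:** Stop as soon as $t=N$, and return a uniformly chosen point among $x_0,\dots,x_{N-1}$.

We work under the assumptions of [6, Theorem 1], namely Assumption 1 and the following three.

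**Assumption 2.** $f(x_0)-\inf f\le\Delta<\infty$.

**Assumption 3.** $\|G(x;\xi)-G(y;\xi)\|\le L\|x-y\|$ for all $x,y,\xi$.

**Assumption 4.** $\|G(x;\xi)\|\le M$ for all $x,\xi$.

The results hold for either of two parameter settings.

| Setting | $\lambda$ | $A$ | $B$ | $q$ | $Q=A^2q^2$ |
|---|---|---|---|---|---|
| I | $n^3\rho$ | $n^3$ | $1$ | $n^4$ | $n^{14}$ |
| II | $0$ | $n$ | $n$ | $1$ | $n^2$ |

In both settings, $B\le A$ and $nA=qB^2$. Let $C_0$ be a sufficiently large absolute integer. Given $\epsilon\in(0,M]$ and $R\in[1,M/\epsilon]$, set
$$\rho=q\epsilon,\qquad J=\Big\lceil\frac R{Bq}\Big\rceil,\qquad N=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,$$
$$T=C_0\tau q^2(JB^2+A^2),\qquad b=C_0\tau Q,\qquad T_{\rm full}=\Big\lceil\frac{C_0\tau M^2}{\epsilon^2}\Big\rceil.$$
In this section $R=M/\epsilon$ and $\mathrm{Refresh}(z)=\mathrm{Avg}_{T_{\rm full}}(z;\mathrm{id})$.

The key lemma says that the estimation error changes little during an epoch.

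**Lemma 1.** *Condition on the past at the start of an epoch, and let $e=v-\nabla f(z_0)$. For every step $t$ of the epoch,*
$$\mathbb E\|v_t-\nabla f(x_t)-e\|^2\le\frac{\epsilon^2}{64},\qquad \mathbb E\|h_J-\nabla f(z_J)-e\|^2\le\frac{\epsilon^2}{64}.$$

*Sketch of proof.* The full proof is in Appendix A.1. For every state visited while $a_j$ was built, $a_j(G(x;\xi))$ is constant during the next $q$ steps. The vector $h_j$ tracks its stationary mean. Recursion (3) resembles those of SARAH and SPIDER [9, 13], but it applies two maps to one observed gradient, so it needs no second query. Its increments have root mean square $O(B\rho)$, however large $M$ is. ∎

The next lemma converts a constant success probability into a bound in expectation. It is proved in Appendix A.2.

**Lemma 2.** *Let $X\ge\tau M^2$ and $Z\ge0$. Suppose that for each $\epsilon\in(0,M]$ there is a procedure that uses at most $X\epsilon^{-2}+Z\epsilon^{-3}$ samples. Suppose that, from any initial state, it returns a point with $\|\nabla f\|\le520\epsilon$ with probability at least $1/2$. Then for every $K\ge1$ there is a method that uses at most $K$ samples and satisfies*
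$$\mathbb E\|\nabla f(\hat x)\|^2\le C\big(X/K+(Z/K)^{2/3}\big).$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $(B,Q)$ be $(1,n^{14})$ or $(n,n^2)$. For every $K\ge1$, Algorithm 1 combined with Lemma 2 uses at most $K$ samples and returns $\hat x$ with*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big(\frac{B\tau ML\Delta}{K}\Big)^{2/3}+\frac{C\tau(QL\Delta+M^2)}{K}.\tag{4}$$

**Remark 1.** With Setting I, the leading term does not depend on $n$ or $\pi$. With Setting II and fixed $\tau,L,M,\Delta$, the bound is $o(K^{-1/2})$ whenever $n=o(K^{1/4})$.

*Proof of Theorem 1.* By Lemma 3(a) in the Appendix, a plain average of size $T_{\rm full}$ has mean squared error at most $\epsilon^2/96$. Hence
$$\mathbb P\big(\|\mathrm{Refresh}(z)-\nabla f(z)\|\le\epsilon/4\ \big|\ \text{past}\big)\ge5/6.\tag{5}$$
Up to (7), we use no other property of Refresh, and $R\in[1,M/\epsilon]$ is arbitrary.

For the error analysis, let the epochs continue indefinitely. Let $Y_k$ be the value of $\|e\|$ in epoch $k\ge0$, so that $\mathbb EY_0^2\le\epsilon^2$. Let $Y_k'=\|h_J-\nabla f(z_J)\|$ in the same epoch. If the event in (5) occurs, then
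$$Y_{k+1}\le(\|h_J-\tilde v\|-\epsilon)_++\epsilon/4\le\max\{Y_k'-\epsilon/2,\ \epsilon/4\},$$
so $Y_{k+1}^2\le Y_k'^2-\epsilon Y_k'+\epsilon^2$. Otherwise $Y_{k+1}\le Y_k'+\epsilon$. Combining the two cases gives
$$\mathbb EY_{k+1}^2\le\mathbb E\big[Y_k'^2-\tfrac\epsilon2Y_k'\big]+\epsilon^2.$$
By Lemma 1, $Y_k'-Y_k$ has conditional root mean square at most $\epsilon/8$. Therefore
$$\mathbb EY_{k+1}^2\le\mathbb EY_k^2-\tfrac\epsilon4\mathbb EY_k+2\epsilon^2.$$
Summing yields $\sum_{k<m}\mathbb EY_k\le12\epsilon m$ for every $m\ge1$.

The first $N$ steps lie in $m=\lceil N/(Jq)\rceil$ epochs. If $m=1$, we use $\mathbb EY_0\le\epsilon$. If $m\ge2$, we use $mJq\le2N$. In both cases Lemma 1 gives
$$\frac1N\sum_{t<N}\mathbb E\|v_t-\nabla f(x_t)\|\le25\epsilon.$$
Smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac\epsilon L\|\nabla f(x_t)\|+\frac{2\epsilon}L\|v_t-\nabla f(x_t)\|+\frac{\epsilon^2}{2L}.$$
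Summing over $t<N$, the output $x$ of Algorithm 1 satisfies $\mathbb E\|\nabla f(x)\|\le52\epsilon$. Thus
$$\mathbb P(\|\nabla f(x)\|>520\epsilon)\le1/10.\tag{6}$$

We now count the samples. If $\epsilon^2>2L\Delta$, we return $x_0$, since $\|\nabla f(x_0)\|^2\le2L\Delta$. Otherwise $N\le3L\Delta/\epsilon^2$. Apart from Refresh, the algorithm uses at most $T_{\rm full}+Nb+3(N/q+1)T$ samples. We have $T\le C_0\tau(qBR+2Q)$ and $qBR\le Q+R^2$. This count is therefore at most
$$C\tau\,\frac{(BR+Q)L\Delta+M^2}{\epsilon^2}.\tag{7}$$
There are at most $N/(Jq)\le NB/R$ calls to Refresh. For $R=M/\epsilon$ each call costs at most $C\tau R^2$, so (7) also bounds the total. Lemma 2 with $X=C\tau(QL\Delta+M^2)$ and $Z=CB\tau ML\Delta$ gives (4). ∎

## 4 Convergence analysis: Fixed chain

> **Algorithm 2** ($\mathrm{Refresh}(z)$ with a dictionary)
>
> **Initialize:** The set $\mathcal D\subset[0,1]$ is empty when Algorithm 1 starts and is kept between calls.
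>
> **Iterations:** For $i=0,\dots,I$, draw a batch of size $2^iT_0$ at $z$. Let $\hat\mu(g)$ be the frequency of each distinct observed vector $g$.
>
> - If $i<I$ and every $\hat\mu(g)$ is within $\delta/2$ of some entry $p_g\in\mathcal D$, return $\sum_gp_g\,g$.
> - If $i=I$, add all the numbers $\hat\mu(g)$ to $\mathcal D$ and return $\sum_g\hat\mu(g)\,g$.

At every point $z$, the stationary probability of a gradient value belongs to the finite set
$$\Sigma=\{\pi(E):E\subseteq\Xi\}.$$
We say that the chain has *resolution* $\delta\in(0,1]$ if distinct elements of $\Sigma$ differ by at least $\delta$. Every finite chain has a positive resolution.

Algorithm 2 measures an element of $\Sigma$ accurately when it first meets it, and afterwards recognizes it from a small batch. This extends the rounding idea of [3] to a grid that has to be learned. We use it when $\epsilon<M\delta$, with
$$R=1/\delta,\qquad T_0=C_0\tau\lceil\delta^{-2}\rceil,\qquad\kappa=\frac{\epsilon}{8nM},$$
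and with $I$ the least integer such that $2^I\ge\delta^2\big(N+\kappa^{-2}\log(2/\delta)\big)$. When $\epsilon\ge M\delta$, we keep the choices of Section 3. The proofs for this section are in Appendix A.3.

**Theorem 2.** *Let Assumptions 1–4 hold, let the chain have resolution $\delta$, and let $(B,Q)$ be $(1,n^{14})$ or $(n,n^2)$. For every $K\ge1$, Algorithms 1 and 2 combined with Lemma 2 use at most $K$ samples and return $\hat x$ with*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{C\tau}{K}\Big[\Big(\frac B\delta+Q\Big)L\Delta+\frac{n^2M^2}{\delta}\log\frac2\delta\Big].\tag{8}$$

**Corollary 1** (no known parameters). *There is one method, with inputs $x_0$ and $K$ only, that uses at most $K$ samples and satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{C\ell^9}{K},\qquad\ell=\big\lceil\max\{n,\tau,1/\delta,L,M,\Delta\}\big\rceil,$$
*on every problem that obeys Assumptions 1–4.*

**Remark 2.** Corollary 1 replaces the rate $\log K/\sqrt K$ of [6, Theorem 1] by $1/K$, with the same hypotheses and feedback but a different algorithm. When the states are observed and $\pi$ is known, the methods of [8, 18] can have much smaller constants than (8). The next section shows that such a loss is unavoidable.

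## 5 Lower bounds

In this section a method makes $K$ queries and outputs any point $\hat x$. It may be randomized, it may know $P$, and it may receive $F(x;\xi_k)$ together with the gradient. The proof is in Appendix A.4.

**Theorem 3.** *Let $L,M,\Delta>0$.*

*(i) Let $K$ exceed a threshold that depends only on $L\Delta/M^2$. There are an i.i.d. chain on at most $100\log K$ states and a dimension $d$ such that every method has*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\,(ML\Delta/K)^{2/3}$$
*on some problem satisfying Assumptions 1–4.*

*(ii) Let $\delta$ be below an absolute constant. There is an i.i.d. chain with resolution $\delta$ on at most $260\log(1/\delta)$ states with the following property. If $M^2\ge\sqrt\delta\,L\Delta$ and $K\ge\delta^{-4}$, then in a suitable dimension every method has*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{c\,L\Delta}{K\delta\sqrt{\log(1/\delta)}}$$
*on some problem satisfying Assumptions 1–4.*

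**Remark 3.** An i.i.d. chain satisfies (1) for every $\tau$. Fix $\tau,L,M,\Delta$, and let $K$ be large with $100\log K\le n\le K^{1/43}$. By Theorems 1 and 3(i), the minimax risk over all dimensions and all chains with parameters $n,\tau$ lies between
$$c\,(ML\Delta/K)^{2/3}\qquad\text{and}\qquad C\,(\tau ML\Delta/K)^{2/3}.$$
For the chain in (ii) with $M^2=\sqrt\delta L\Delta$, Setting I in (8) gives $CL\Delta/(\delta K)$. This is optimal up to $\sqrt{\log(1/\delta)}$. On this chain $1/\delta\ge e^{|\Xi|/260}$, whereas the target time, which governs the rate of [18] for observed states, is of order $|\Xi|$.

## 6 Conclusion

One unlabeled gradient per transition of a finite ergodic chain suffices for the rate $1/K$ on each fixed chain, and for the rate $K^{-2/3}$ uniformly over stationary distributions. Three questions remain open. Our lower bounds use independent samples, so they do not show that the factor $\tau$ in the leading terms is necessary. They also do not determine the uniform rate for a constant number of states. Finally, we have not optimized the powers of $n$ in (4) and (8).

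## A Appendix

We begin with standard consequences of (1). For $\phi:\Xi\to\mathbb R^p$, write $\|\phi\|_\infty=\max_\xi\|\phi(\xi)\|$ and $\|\phi\|_\pi^2=\sum_\xi\pi(\xi)\|\phi(\xi)\|^2$.

**Lemma 3.** *Let $\hat\pi$ be the empirical distribution of $T$ consecutive states, from an arbitrary initial distribution. Put $\zeta=\sum_\xi(\hat\pi(\xi)-\pi(\xi))\phi(\xi)$, and let $\eta=\pi\{\xi:\hat\pi(\xi)=0\}$ be the missing mass. Then:*

*(a) $\mathbb P(\|\zeta\|>u)\le2\exp\big(-cTu^2/(\tau\|\phi\|_\infty^2)\big)$ for all $u>0$.*

*(b) $\|\mathbb E\zeta\|\le C\tau\|\phi\|_\infty/T$ and $\mathbb E\|\zeta\|^2\le C\tau\|\phi\|_\pi^2/T+C(\tau\|\phi\|_\infty/T)^2$.*

*(c) $\mathbb E\|\hat\pi-\pi\|_1\le C\sqrt{n\tau/T}$ and $(\mathbb E\eta^2)^{1/2}\le Cn\tau/T$.*

By the strong Markov property, these bounds apply to each batch conditionally on the past, whenever $\phi$ is determined by that past.

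*Proof.* The claims are trivial if $T<2\tau$, so let $T\ge2\tau$. Put $\bar d(k)=\max_{\xi,\xi'}\|P^k(\xi,\cdot)-P^k(\xi',\cdot)\|_{TV}$. This quantity is submultiplicative [12, Chapter 4], so $\bar d(k)\le2^{-\lfloor k/\tau\rfloor}$ and $\sum_k\bar d(k)\le2\tau$. Hence $\|\mathbb E\zeta\|\le4\tau\|\phi\|_\infty/T$.

Reveal the states $\tau$ at a time. The Doob martingale of $T\zeta$ has $\lceil T/\tau\rceil$ increments. Each has norm at most $6\tau\|\phi\|_\infty$, of which $2\tau\|\phi\|_\infty$ comes from the revealed block and $4\tau\|\phi\|_\infty$ from later states. A Hilbert space martingale with increments bounded by constants $b_i$ deviates by more than $r$ with probability at most $2\exp(-r^2/(2\sum_ib_i^2))$ [17, Theorem 3.5]. This proves (a) for $u\ge8\tau\|\phi\|_\infty/T$. For smaller $u$, the bound in (a) exceeds one if $c$ is small.

The matrix $|P^k(\xi,\xi')-\pi(\xi')|$ has row sums at most $2\bar d(k)$ and $\pi$-weighted column sums at most $2\pi(\xi')$. By the Schur test, $P^k$ has norm at most $2\bar d(k)^{1/2}$ on centered functions in $L^2(\pi)$. Summing covariances gives $\mathbb E\|\zeta\|^2\le C\tau\|\phi\|_\pi^2/T$ for a stationary chain. Applied to indicators of states, this also gives the first bound in (c) for a stationary chain.

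For a general start, couple the chain with a stationary copy, using a maximal coupling every $\tau$ steps and keeping the two together once they meet. The coupling time has second moment at most $C\tau^2$. The two empirical distributions therefore have mean squared $\ell_1$ distance at most $C\tau^2/T^2$. This completes (b) and the first bound in (c).

By (b) and Chebyshev's inequality, a state $\xi$ is missed in $\lfloor T/2\rfloor$ steps with probability at most $C\tau/(T\pi(\xi))$, from any start. Using both halves of the batch,
$$\pi(\xi)\,\mathbb P(\hat\pi(\xi)=0)^{1/2}\le C\tau/T.$$
Minkowski's inequality now bounds $(\mathbb E\eta^2)^{1/2}$. ∎

### A.1 Proof of Lemma 1

We first record the deterministic properties of anchor maps.

**Lemma 4.** *Let $a$ be built at $z$ from a batch whose states have empirical distribution $\hat\pi$.*

*(a) $\|a(g)-g\|\le3A\rho$ for all $g$.*

*(b) Let $L\|x-z\|\le\rho$. Then $a(G(x;\xi))=a(G(z;\xi))$ if $\hat\pi(\xi)>0$. For every $\xi$, these two vectors differ by at most $7A\rho$.*

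*(c) In Setting I there are functions $\alpha^z:\Xi\to\mathbb R^d$, not depending on the batch, such that $\|\alpha^z-\alpha^{z'}\|_\pi\le L\|z-z'\|$ and*
$$\|a(G(z;\cdot))-\alpha^z\|_\pi^2\le8\rho^2+44A^2\rho^2\|\hat\pi-\pi\|_1.$$

*Proof.* A cluster $U$ with $|U|$ distinct vectors has diameter $D_U\le2\rho(|U|-1)$. The optimality condition of (2) gives $\|\alpha_U-m_U\|\le\lambda$. Hence $\|a(g)-g\|\le\lambda+2n\rho\le3A\rho$, which is (a).

If $\hat\pi(\xi)>0$, then $G(x;\xi)$ lies within $\rho$ of the cluster containing $G(z;\xi)$. This gives the first claim in (b). The second follows from (a) and Assumption 3.

For (c), write $g_\xi=G(z;\xi)$. For a distribution $p$ on $\Xi$, define
$$\Phi_p(\alpha)=\frac12\sum_\xi p_\xi\|\alpha_\xi-g_\xi\|^2+\frac\lambda2\sum_{\xi,\xi'}p_\xi p_{\xi'}\big(\|\alpha_\xi-\alpha_{\xi'}\|-\|g_\xi-g_{\xi'}\|\big).$$
Let $\alpha=\alpha^z$ minimize $\Phi_\pi$. It is the image of $g$ under the proximal map, in $L^2(\pi)$, of a convex function that does not depend on $z$. Proximal maps are nonexpansive, which proves the Lipschitz bound. Optimality also gives $\|\alpha-g\|_\infty\le\lambda$.

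Identify each cluster with the set of visited states whose gradients it contains. Let $\bar\alpha$ be obtained by replacing $\alpha$ on each cluster $U$ by its $\hat\pi$-weighted mean $\bar\alpha_U$. We bound $\Phi_{\hat\pi}(\bar\alpha)-\Phi_{\hat\pi}(\alpha)$. By Jensen's inequality, the penalty between distinct clusters does not increase. The terms within $U$ change by
$$X_U-\frac12\sum_{\xi\in U}\hat\pi_\xi\|\alpha_\xi-\bar\alpha_U\|^2-\lambda S_U,\tag{9}$$
where $S_U=\frac12\sum_{\xi,\xi'\in U}\hat\pi_\xi\hat\pi_{\xi'}\|\alpha_\xi-\alpha_{\xi'}\|$ and
$$X_U=\sum_{\xi\in U}\hat\pi_\xi\langle\alpha_\xi-\bar\alpha_U,g_\xi-m_U\rangle=\frac1{2w_U}\sum_{\xi,\xi'\in U}\hat\pi_\xi\hat\pi_{\xi'}\langle\alpha_\xi-\alpha_{\xi'},g_\xi-g_{\xi'}\rangle.$$
The second form gives $X_U\le D_US_U/w_U$. So (9) is nonpositive when $\lambda w_U\ge D_U$, which is the fusion criterion of [14]. When $\lambda w_U<D_U$, the first form and Young's inequality bound (9) by $w_UD_U^2/2\le D_U^3/(2\lambda)$. Since $\sum_UD_U\le2n\rho$ and $\lambda=n^3\rho$, the total change is at most $4\rho^2$.

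For assignments that are constant on clusters, $\Phi_{\hat\pi}$ equals (2) plus a constant. Thus $\hat\alpha_\xi=a(g_\xi)$ satisfies
$$\Phi_{\hat\pi}(\hat\alpha)\le\Phi_{\hat\pi}(\bar\alpha)\le\Phi_{\hat\pi}(\alpha)+4\rho^2.$$
Both $\hat\alpha$ and $\alpha$ are within $3\lambda$ of $g$ in $\|\cdot\|_\infty$. At such points, $|\Phi_\pi-\Phi_{\hat\pi}|\le11\lambda^2\|\hat\pi-\pi\|_1$. Strong convexity of $\Phi_\pi$ gives
$$\tfrac12\|\hat\alpha-\alpha\|_\pi^2\le\Phi_\pi(\hat\alpha)-\Phi_\pi(\alpha)\le4\rho^2+22\lambda^2\|\hat\pi-\pi\|_1.$$
Since $\lambda=A\rho$, this proves (c). ∎

*Proof of Lemma 1.* All expectations are conditional on the start of the epoch, and the constants $C$ below do not depend on $C_0$. Put
$$\bar a_j(x)=\sum_\xi\pi(\xi)a_j(G(x;\xi)),\qquad\phi_j(\xi)=(a_j-a_{j-1})(G(z_j;\xi)),$$
so that $\bar a_{-1}=\bar a_J=\nabla f$. Let $\zeta_j$ be the difference between the average in (3) and the $\pi$-mean of $\phi_j$. By induction, for $0\le j\le J$,
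$$h_j-\bar a_j(z_j)-e=\sum_{i=0}^j\zeta_i+\sum_{i=0}^{j-1}\big(\bar a_i(z_i)-\bar a_i(z_{i+1})\big).\tag{10}$$

Let $\hat\pi_i$ and $\eta_i$ be the empirical distribution and the missing mass of the batch that defines $a_i$. The next $q$ steps stay within $\rho/L$ of $z_i$. By Lemma 4(b) and Lemma 3(c),
$$\sup_{L\|x-z_i\|\le\rho}\|\bar a_i(x)-\bar a_i(z_i)\|\le7A\rho\,\eta_i,\qquad(\mathbb E\eta_i^2)^{1/2}\le Cn\tau/T.\tag{11}$$

Next we show that
$$\mathbb E\|\phi_i\|_\pi^2\le CB^2\rho^2\qquad(1\le i\le J-1).\tag{12}$$
Lemma 4(a) gives $\|\phi_i\|_\infty\le6A\rho$ for all $0\le i\le J$, which proves (12) in Setting II. In Setting I, insert $\alpha^{z_i}$, $\alpha^{z_{i-1}}$ and $a_{i-1}(G(z_{i-1};\cdot))$ between the two terms of $\phi_i$. Lemma 4(b,c) and the bound $\eta_{i-1}\le\|\hat\pi_{i-1}-\pi\|_1$ give
$$\|\phi_i\|_\pi^2\le C\rho^2+CA^2\rho^2\big(\|\hat\pi_i-\pi\|_1+\|\hat\pi_{i-1}-\pi\|_1\big).$$
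Since $A^2=n^6$ and $T\ge\tau n^{14}$, Lemma 3(c) yields (12).

The function $\phi_i$ is fixed before the batch in (3) is drawn. Split each $\zeta_i$ into its conditional mean and a martingale difference, and bound both by Lemma 3(b). For the variances, use (12) when $1\le i<J$, and use $\|\phi_i\|_\infty\le6A\rho$ when $i\in\{0,J\}$. The martingale differences are orthogonal. The other terms of (10) are summed by Minkowski's inequality, using (11). We obtain
$$\big(\mathbb E\|h_j-\bar a_j(z_j)-e\|^2\big)^{1/2}\le C\rho\sqrt{\frac{\tau(JB^2+A^2)}T}+\frac{CJnA\rho\tau}T\le\frac{C\epsilon}{\sqrt{C_0}},\tag{13}$$
where the last step uses $\rho=q\epsilon$ and $nA=qB^2$. The case $j=J$ is the second claim.

For a step $t$ that uses $a_j$,
$$v_t-\nabla f(x_t)-e=\big(h_j-\bar a_j(z_j)-e\big)+\big(\bar a_j(z_j)-\bar a_j(x_t)\big)+\zeta',$$
where $\zeta'$ is the sampling error of $\mathrm{Avg}_b(x_t;\mathrm{id}-a_j)$. By Lemmas 3 and 4(a), $\zeta'$ has root mean square at most $CA\rho\sqrt{\tau/b}=C\epsilon/\sqrt{C_0}$. The other two terms obey the same bound by (13) and (11). Taking $C_0$ large completes the proof. ∎

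### A.2 Proof of Lemma 2

We use the following selection rule. Given candidates $y_l$, gradient estimates $\hat g_l$ and penalties $p_l$, return the candidate $\hat x$ that minimizes $\|\hat g_l\|+p_l$. With $W=\max_l(\|\hat g_l-\nabla f(y_l)\|-p_l)_+$, the triangle inequality gives
$$\|\nabla f(\hat x)\|\le\|\nabla f(y_l)\|+2p_l+2W\qquad\text{for every }l.\tag{14}$$

Set $\epsilon^2=C_1(X/K+(Z/K)^{2/3})$ for a large absolute constant $C_1$. If $\epsilon>M$, return $x_0$. Otherwise, for each $i\ge0$ with $\epsilon_i=2^i\epsilon\le M$, run the procedure $3(i+1)$ times with accuracy $\epsilon_i$. Give each output the penalty $\epsilon_i$, and estimate its gradient from a batch of size $\lceil2^{-i}\tau M^2/\epsilon^2\rceil$. The total number of samples is at most $C(X\epsilon^{-2}+Z\epsilon^{-3})$, which is at most $K$ for large $C_1$.

By Lemma 3(a), an estimation error $\zeta$ at level $i$ satisfies $\mathbb E\|\zeta\|^6\le C8^i\epsilon^6$. Hence
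$$\mathbb E(\|\zeta\|-\epsilon_i)_+^2\le\epsilon_i^{-4}\,\mathbb E\|\zeta\|^6\le C2^{-i}\epsilon^2.$$
Summing over the candidates gives $\mathbb EW^2\le C\epsilon^2$.

Let $i_*$ be the first level with a successful run. If there is none, let $i_*$ be the first index with $\epsilon_i>M$. Then $\mathbb P(i_*\ge i)\le8^{-i}$, so $\mathbb E\epsilon_{i_*}^2\le2\epsilon^2$. By (14), or by Assumption 4 if no run succeeds, $\|\nabla f(\hat x)\|\le522\epsilon_{i_*}+2W$. The lemma follows. ∎

### A.3 Proofs of Section 4

*Proof of Theorem 2.* We verify the hypothesis of Lemma 2 with $Z=0$ and with $X$ equal to $C\tau$ times the bracket in (8). If $\epsilon\ge M\delta$, then $R=M/\epsilon\le1/\delta$ and the proof of Theorem 1 suffices. Let $\epsilon<M\delta$, so that $\kappa\le\delta/8$.

Call $\mathcal D$ *sound* if each entry is within $\kappa$ of an element of $\Sigma$. Call an element of $\Sigma$ *listed* if it is within $\kappa$ of an entry. For a call at $z$, let $\mu$ be the law of $G(z;\xi)$ under $\pi$. The call is *old* if the masses of all atoms of $\mu$ are listed when it starts, and *new* otherwise.

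Round $i$ is *accurate* if $\max_g|\hat\mu(g)-\mu(g)|$, taken over all atoms of $\mu$, is at most $\delta/4$ when $i<I$ and at most $\kappa$ when $i=I$. Apply Lemma 3(a) with $\phi(\xi)$ equal to the coordinate vector indexed by the value $G(z;\xi)$. For large $C_0$, round $i<I$ is inaccurate with conditional probability at most $2^{-i}/32$, and round $I$ with conditional probability at most $\delta^2/100$.

Suppose that $\mathcal D$ is sound and that round $i<I$ is accurate. Every atom has mass at least $\delta$, so every atom is observed. An entry within $\delta/2$ of $\hat\mu(g)$ is within $\kappa$ of some $s\in\Sigma$ with
$$|s-\mu(g)|\le\kappa+\delta/2+\delta/4<\delta,$$
and hence $s=\mu(g)$. Conversely, if $\mu(g)$ is listed, some entry lies within $\delta/4+\kappa\le\delta/2$ of $\hat\mu(g)$. The round therefore returns if and only if the call is old, and then its error is at most $n\kappa M=\epsilon/8$. An accurate round $I$ has the same error bound, keeps $\mathcal D$ sound, and lists every atom mass of $\mu$.

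Consider a modified process in which, after the first inaccurate round $I$, every later call returns the exact gradient at no cost. Up to that time the dictionary is sound. All executed rounds of a call are accurate with conditional probability at least $1-1/16-1/100\ge5/6$. The modified process therefore satisfies (5), and hence (6) and (7). We now bound the cost of its calls.

- An old call reaches round $i$ with probability at most $32^{-i}$, so its expected cost is at most $2T_0$. There are at most $NB\delta$ calls, so old calls cost at most $C\tau NB/\delta$ in expectation.
- A new call lists a new nonzero element of $\Sigma$ with conditional probability at least $5/6$. There are at most $1/\delta$ such elements, so the expected number of new calls is at most $2/\delta$. Each costs at most $2^{I+1}T_0\le C\tau(N+\kappa^{-2}\log(2/\delta))$.

Together with (7), the expected total cost is at most $X/(10\epsilon^2)$ if the constant in $X$ is large enough.

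An old call reaches round $I$ with probability at most $2^{-I}\le1/(\delta^2N)$, and there are at most $N$ calls. The expected number of executions of round $I$ is thus at most $\delta^{-2}+2/\delta\le3\delta^{-2}$. So the real and modified processes differ with probability at most $3/100$.

Stop the real process, and return $x_0$, if it is about to exceed $X/\epsilon^2$ samples. It then fails with probability at most $1/10+1/10+3/100<1/2$. Lemma 2 gives (8). ∎

*Proof of Corollary 1.* For every $l\ge1$ with $K_l=\lfloor K/(4l^2)\rfloor\ge1$, run the method of Theorem 2 in Setting II with budget $K_l$. In this run, set each of $n,\tau,1/\delta,L,M,\Delta$ to $l$. The run is well defined and respects its budget even if these values are invalid. Call its output $y_l$, and estimate $\nabla f(y_l)$ from $K_l$ further samples. This uses at most $K$ samples in total. Select $\hat x$ as in Appendix A.2 with $p_l=l^3/\sqrt K$, or return $x_0$ if $K<4$.

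By Lemma 3(a), with the true parameters,
$$\mathbb EW^2\le\sum_l\frac{\mathbb E\|\hat g_l-\nabla f(y_l)\|^4}{p_l^2}\le\frac{C\tau^2M^4}{K}\sum_ll^{-2}\le\frac{C\ell^6}K.$$
If $K\ge4\ell^2$, run $\ell$ has valid parameters, and (8) gives $\mathbb E\|\nabla f(y_\ell)\|^2\le C\ell^9/K$. The claim then follows from (14). If $K<4\ell^2$, it follows from $\|\nabla f\|^2\le\ell^2$. ∎

### A.4 Proof of Theorem 3

The construction uses the randomly rotated chain of [5], a smooth cutoff in the style of [2], and the weak bias with radial gates of [15]. Here the bias is placed in the stationary probabilities of a small set of states. The noise is also confined to one block at a time, so that blocks already solved cannot reveal the current state.

**Claim.** *Let $k$ be a positive integer, $\beta\in(0,1/2]$ and $\gamma=\beta/\sqrt k$. Let the states be i.i.d. on $\Xi=\{1,\dots,k\}\times\{\pm1\}$ with $\pi(i,y)=(1+\beta y)/(2k)$. Suppose that*
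$$k\ge128\log(1/\gamma),\qquad K\gamma^2\ge1,\qquad2L\Delta\Big(\gamma+\frac1{K\gamma^3}\Big)\le M^2.\tag{15}$$
*Then, in a suitable dimension, every method has $\mathbb E\|\nabla f(\hat x)\|^2\ge cL\Delta/(\gamma K)$ on some problem satisfying Assumptions 1–4.*

**Step 1: the instance.** The hypotheses imply $\gamma\le1/8$. Put $m=\lfloor1/(64\gamma^2)\rfloor$ and, in this proof only, $N=\lceil2K/m\rceil$. Then
$$128K\gamma^2\le N\le257K\gamma^2.\tag{16}$$
Let $D=\max\{k,64N(K+1)\}$, write $x=(x^1,\dots,x^N)$ with $x^j\in\mathbb R^D$, and start at $x_0=0$.

Independently for each $j$, draw a uniformly random orthonormal family $u_{j,1},\dots,u_{j,k}$ in $\mathbb R^D$ and independent uniform signs $\sigma_{j,1},\dots,\sigma_{j,k}$. Put
$$\omega_{j,i}=\sigma_{j,i}u_{j,i},\qquad\theta_j=\frac1{\sqrt k}\sum_i\omega_{j,i},\qquad r_j=\frac{x^j}{\sqrt{1+\|x^j\|^2}},\qquad s_j=\langle\theta_j,r_j\rangle,$$
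and $s_0=1$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Define
$$H_j=48\sum_{l\ge j}(s_l-\tfrac14)_+^3,\qquad\chi_j=\Psi(s_{j-1})\big(1-\Psi(H_j)\big),$$
$$f(x)=\gamma\sum_{j=1}^N\Big[-\Psi(s_{j-1})(1+s_j)+\tfrac1{12}\big(\sqrt{1+\|x^j\|^2}-1\big)\Big],$$
$$F(x;i,y)=f(x)-\sum_{j=1}^N\chi_j\,\langle y\,\omega_{j,i}-\gamma\theta_j,\ r_j\rangle.$$
The $\pi$-mean of $y\,\omega_{j,i}$ is $\gamma\theta_j$, so the mean of $F$ is $f$. Also $f(0)-\inf f\le2\gamma N$.

The map $x^j\mapsto r_j$ has first and second derivatives bounded by absolute constants. Hence $\|\nabla f\|\le C\gamma\sqrt N$, and the block tridiagonal Hessian of $f$ has norm at most $C\gamma$. The Hessian of $H_j$ is block diagonal and bounded, and $\|\nabla H_j\|^2\le CH_j$. Since $\Psi$ is constant beyond $3/4$, each $\chi_j$ has bounded first and second derivatives.

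Moreover, $\chi_j$ and these derivatives vanish unless $s_{j-1}>1/2$ and $s_l<1/2$ for all $l\ge j$. At each point this holds for at most one $j$. Thus each $F(\cdot;i,y)$ is bounded below and, for an absolute constant $C_*\ge2$,
$$\|\nabla^2F\|\le C_*,\qquad\|\nabla F\|\le C_*(1+\gamma\sqrt N).\tag{17}$$

**Step 2: the gradient is large if some $s_j<3/4$.** Take the first such $j$ and put $w=\sqrt{1+\|x^j\|^2}$. Since $\Psi(s_{j-1})=1$ and $\Psi'\ge0$,
$$\nabla_{x^j}f=\gamma\big(-\vartheta\,\nabla s_j+r_j/12\big)\quad\text{for some }\vartheta\ge1,\qquad\nabla s_j=(\theta_j-s_jr_j)/w.$$
Using $s_j^2\le\|r_j\|^2=1-w^{-2}$, we get
$$\langle\nabla s_j,\theta_j-r_j\rangle=\frac{1-s_j^2-s_jw^{-2}}w\ge\frac1{4w^3},\qquad\langle r_j,r_j-\theta_j\rangle\ge\frac14-\frac1{w^2}.$$
Considering the cases $w\le3$ and $w>3$ separately gives
$$\langle\nabla_{x^j}f,\ r_j-\theta_j\rangle\ge\gamma\Big[\frac1{4w^3}+\frac1{12}\Big(\frac14-\frac1{w^2}\Big)\Big]\ge\frac\gamma{96}.$$
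As $\|r_j-\theta_j\|\le2$, we have $\|\nabla f(x)\|\ge\gamma/192$.

**Step 3: a truncated oracle.** Write $\omega_j=(\omega_{j,i})_i$, and likewise $u_j$ and $\sigma_j$. Let $F_j$ be obtained from $F$ by replacing $\Psi(s_l)$ and $(s_l-1/4)_+^3$ by zero for all $l\ge j$. If $s_l(x)\le1/4$ for all $l\ge j$, then $F_j$ and $F$ have the same value and gradient at $x$. The function $F_j$ does not depend on $\omega_l$ for $l>j$. It depends on $\omega_j$ only through the term
$$-\Psi(s_{j-1})\big(\gamma+\langle y\,\omega_{j,i},r_j\rangle\big).\tag{18}$$

The truncated oracle keeps a counter $j$, initially $1$. Given a point $x$, it increases the counter while $j\le N$ and $s_j(x)>1/4$. It stops if $j>N$, and otherwise answers using $F_j$. The output $\hat x$ is processed as a last point, which receives no answer.

On the event that the counter is below $l$ after a point is processed, that point has been generated without using $\omega_l$. Since $\theta_l$ is uniform on the sphere, Chebyshev's inequality bounds the probability that this event occurs together with $s_l>1/4$ by $16/D$. By a union bound, the true and truncated oracles agree until the latter stops, except with probability $16N(K+1)/D\le1/4$.

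**Step 4: each stage is slow.** Condition on the history when the counter reaches $j$, on $\omega_1,\dots,\omega_{j-1}$, and on $u_j$. The signs $\sigma_j$ are still uniform. While the counter equals $j$, there are two kinds of queries.

- If $s_{j-1}\le1/2$, the value and gradient of (18) vanish. The answer is determined by $(i,y)$, whose law does not depend on $\sigma_j$.
- If $s_{j-1}>1/2$, all earlier cutoffs vanish near $x$. The answer is determined by $(i,y')=(i,y\sigma_{j,i})$, whose law is $\nu_\sigma(i,y')=(1+\beta y'\sigma_{j,i})/(2k)$.

The kind of each query is fixed before its state is drawn. Hence the first $m$ points examined in stage $j$, continued as if the counter did not move, can be generated from $m$ independent draws from $\nu_\sigma$ and randomness independent of $\sigma_j$. Call the stage *short* if one of these points has $s_j>1/4$.

If the $m$ draws were uniform on $\Xi$, the points would be independent of $\sigma_j$. Since $s_j=k^{-1/2}\sum_i\sigma_{j,i}\langle u_{j,i},r_j\rangle$ and $\|r_j\|\le1$, Hoeffding's inequality would bound the probability of a short stage by $me^{-k/32}$. The likelihood ratio of the true draws to the uniform ones has second moment $(1+\beta^2)^m\le e^{k/64}$ under the uniform law. By Cauchy–Schwarz and (15),
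$$\mathbb P(\text{stage }j\text{ is short})\le\big(me^{-k/64}\big)^{1/2}\le(m\gamma^2)^{1/2}\le1/8.$$

A completed stage that is not short answers at least $m$ queries, and $K\le mN/2$. If the counter exceeds $N$, at least $N/2$ stages are therefore short. By Markov's inequality this has probability at most $1/4$.

Together with Step 3, the true output has some $s_j\le1/4$ with probability at least $1/2$. By Step 2 and averaging, some fixed choice of the $\omega_j$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\ge c\gamma^2$.

**Step 5: scaling.** Put $\Lambda^2=L\Delta/(\gamma N)$ and replace $F(x;\xi)$ by
$$\frac{\Lambda^2}{C_*L}F(Lx/\Lambda;\xi).$$
By (17), the new gradients are $L$-Lipschitz. The initial gap is at most $2\Delta/C_*\le\Delta$. By (15)–(17),
$$\|G\|^2\le2\Lambda^2(1+\gamma^2N)=2L\Delta\Big(\frac1{\gamma N}+\gamma\Big)\le M^2.$$
The expected squared gradient norm is at least $c\Lambda^2\gamma^2\ge cL\Delta/(\gamma K)$, by (16). This proves the Claim.

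**Proof of (i).** Take $\gamma=(4L\Delta/(KM^2))^{1/3}$, $k=\lceil128\log(1/\gamma)\rceil$ and $\beta=\gamma\sqrt k$. Once $K$ is large in terms of $L\Delta/M^2$, we have $\beta\le1/2$ and $2k\le100\log K$, and (15) holds. The Claim gives the bound $c(ML\Delta/K)^{2/3}$.

**Proof of (ii).** Take $k=\lceil128\log(1/\delta)\rceil$, $p=\lfloor1/(2k\delta)\rfloor$ and $\beta=1/p$. For small $\delta$ we have $p\ge2$, $2k\le260\log(1/\delta)$ and
$$\delta\le\gamma\le4\delta\sqrt k\le\sqrt\delta/4.$$
All stationary probabilities are multiples of $1/(2kp)\ge\delta$, so the chain has resolution $\delta$. If $K\ge\delta^{-4}$, then $1/(K\gamma^3)\le\gamma$, and (15) follows from $M^2\ge\sqrt\delta L\Delta$. The Claim and the bound $\gamma\le C\delta\sqrt{\log(1/\delta)}$ complete the proof. ∎
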